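\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\bin}{bin}

\title{Recursable Dictionary Learning by Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Recursable Dictionary Learning theorem of Ghazi,
Panigrahy and Wang, which recovers unknown random matrices and their
coefficient vectors from noisy linear combinations. In our algorithm, each
block of a sample votes for the column spelled out by its signs, and each
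coefficient is estimated by a median. The analysis is one fourth-moment
calculation followed by Markov's inequality and the Chernoff bound. It allows
noise that depends on the matrices, and it loses only a factor of $16$ in
accuracy per level. We use the original matrices with entries $0,\pm1$, leaving
out their normalization. Some such change is necessary: we show that the
theorem's conclusion is unattainable for every normalized distribution. For the
original normalized matrices, our argument proves a corrected statement.
\end{abstract}

\section{Introduction}

A linear sketch summarizes data by multiplying it with a random matrix, and
whoever holds the matrix can later query the summary. Suppose, however, that we
inherit an archive of sketches and the matrices have been lost. Can the archive
still be read?

Ghazi, Panigrahy and Wang~\cite{GPW} meet this question when they sketch the
computation of a modular deep network. Their sketches are nested, with the
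sketch of a scene built from the sketches of its objects. A reader has to remove
one layer of unknown matrices at a time, and the mistakes made on one layer are
noise for the next. Their main technical result, the \emph{Recursable Dictionary
Learning} theorem~\cite[Theorem~4]{GPW}, asserts that some family of random
matrices supports this. The coefficient vectors need only have bounded $\ell_2$
norm, and each sample may carry both $\ell_1$ and $\ell_\infty$ noise.

We prove this theorem, with somewhat stronger conclusions, by an elementary
argument (Theorem~\ref{thm:main}). The theorem leaves the choice of family open,
and this choice needs care. The family proposed in~\cite{GPW} is scaled so that
its columns have length about one. At that scale the permitted $\ell_1$ noise
can impersonate a column, and no algorithm can succeed
(Theorem~\ref{thm:barrier}). We therefore prove the theorem with the same
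matrices, unscaled. We also show what survives at unit scale
(Theorem~\ref{thm:unit}).

\subsection{Techniques}

Each column of a matrix is cut into blocks. A block is nonzero with a small
probability $q$, and a nonzero block spells the name of its column. Hence a
column with a large coefficient is visible in about a $q$ fraction of the blocks
of a sample. The difficulty is that other blocks contain mixtures of columns,
which might be mistaken for genuine ones.

The proof in~\cite{GPW} \emph{detects} the mixtures. Its algorithm normalizes
each block, applies four tests, and clusters the survivors by approximate
equality. Soundness is shown in three cases, using the Khintchine and
Paley--Zygmund inequalities and an anti-concentration lemma. Completeness is a
separate argument that relies on a desynchronization theorem for the matrices.

We only \emph{count} the mixtures. Once the largest term of a block is deleted,
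what remains has fourth moment $O(q^2)$ in each coordinate. Mixtures are
therefore much rarer than the appearances of any one column, and they are
outvoted whatever they spell. This single estimate gives soundness and
completeness together.

\subsection{Related Work}

The closest work is~\cite{GPW}. The block-sparse distribution is theirs,
including the signatures and the parity bits that reveal signs. So is the idea of
keeping a pattern only if it recurs in many blocks. Later papers build on
recursive sketches~\cite{Pan,DFJPW}, but we know of no other proof of the
dictionary learning theorem.

Our decoder follows a standard design for sparse recovery with a \emph{known}
matrix. Random signs and medians come from CountSketch~\cite{CCF}. Reading an
index from a bucket in which it is isolated appears in~\cite{CM,GSTV,GLPS}, and
Berinde et al.~\cite{BGIKS} combine such readings by voting; see~\cite{CR} for
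an exposition. The fourth moment of a random signed sum has been used in
sketching since~\cite{AMS}. What we add is the estimate in
Lemma~\ref{lem:dominant}, which shows that this design suffices for the present
problem.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:results} states
the results and defines the distribution. Appendix~\ref{apx:main} contains the
whole proof of the main theorem. Appendix~\ref{apx:unit}, which that proof does
not use, treats normalized matrices.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. The sketch
dimension is $d$. There are $N$ unknown matrices
$R_1,\dots,R_N\in\R^{d\times d}$, drawn independently from one distribution. The
unknown vectors $x^{(1)},\dots,x^{(T)}\in\R^{[N]\times[d]}$ are fixed before
this draw. We observe the samples
\begin{equation}\label{eq:model}
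  y^{(k)}=[R_1\ R_2\ \cdots\ R_N]\,x^{(k)}+z_1^{(k)}+z_\infty^{(k)},
  \qquad k\in[T].
\end{equation}
A pair $a=(i,j)$ is called an \emph{atom} and stands for column $j$ of $R_i$.
Our distributions have a sparsity parameter $q\in(0,1]$. Matrices $\hat R_i$ and
vectors $\hat x^{(k)}$ form an \emph{$\eps$-recovery} if the following two
properties hold for some permutation $\pi$ of $[N]$.

\medskip\noindent
\textbf{Matrix Recovery.} If $|x^{(k)}_{i,j}|\ge\eps$ for some $k$, then the
$j$th columns of $\hat R_{\pi(i)}$ and $R_i$ differ in at most $0.2\,qd$
entries.

\smallskip\noindent
\textbf{Input Recovery.} For all $i,j,k$ we have
$|\hat x^{(k)}_{\pi(i),j}-x^{(k)}_{i,j}|\le\eps$.

\medskip\noindent
Since $N$ may be much larger than $T$ and $d$, an algorithm lists only the
nonzero columns and coefficients of its output.

\section{Recursable Dictionary Learning}\label{sec:results}

In the main theorem, $H$ is the number of levels of recursion. Level $h$
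tolerates $\ell_\infty$ noise $\eps_h$ and makes $\ell_\infty$ error
$\eps_{h+1}$.

\begin{theorem}[Recursable Dictionary Learning]\label{thm:main}
There is a family of distributions $\cD(b,q,d)$ on $d\times d$ matrices such
that, for all constants $H,C,t\ge1$, the following holds for a large enough
constant $K$. Let $N,S$ be positive integers, let $\eps_H>0$, and suppose that
\[
  b\ge P,\qquad q\ge P^2/\sqrt d,\qquad d\ge P^8,
  \qquad\text{where } P=K(1+\eps_H^{-4})\log(2NSd).
\]
Put $\eps_h=16^{h-H}\eps_H$. Fix $h\in[H-1]$ and $T=SN^{h-1}$ vectors with
$\|x^{(k)}\|_2\le C$, and draw $R_1,\dots,R_N$ from $\cD(b,q,d)$. There is an
algorithm that reads $h$ and the samples~\eqref{eq:model}, runs in time
$\poly(T,d)$, and has the following guarantee. With probability at least
$1-(2NSd)^{-t}$, it outputs an $\eps_{h+1}$-recovery for every choice of noise
with $\|z_1^{(k)}\|_1\le C\sqrt d$ and $\|z_\infty^{(k)}\|_\infty\le\eps_h$.
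\end{theorem}

The condition $d\ge P^8$ holds once $d\ge\poly(1/\eps_H,\log N,\log S)$, because
$\log(2NSd)\le\log(2NS)\log(2d)$ and $\log^8(2d)=O(\sqrt d)$. Thus
Theorem~\ref{thm:main} contains~\cite[Theorem~4]{GPW}. That statement assumes in
addition that $S\le\poly(N)$ and that the noise is independent of the matrices.
It asks only for $\eps_1\ge\poly(\eps_H)$ and for Hamming distance $0.2\,d$. Our
bound $0.2\,qd$ remains informative for sparse columns, which have about $qd$
nonzero entries.

\subsection{Proof Outline}

A block of a sample is \emph{clean} if it consists of a single term plus a small
error. We show that a clean block votes correctly or abstains, and that it does
not abstain when it contains a large coefficient. Let $\mu$ be the expected
number of nonzero blocks in a column. With high probability, every column has at
least $0.7\mu$ nonzero blocks, and every sample has at most $0.2\mu$ blocks that
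are not clean. So a large coefficient collects $0.5\mu$ votes, and any candidate
with $0.5\mu$ votes owes most of them to clean blocks.

\subsection{The Block-Sparse Distribution}\label{sec:dist}

Let $b$ be a multiple of $3$ with $3(\lceil\log d\rceil+3)\le b\le d$, and put
\[
  m=\lfloor d/b\rfloor\ge d/(2b),\qquad \mu=qm .
\]
The first $mb$ coordinates of a vector $v\in\R^d$ form consecutive blocks
$v[1],\dots,v[m]\in\R^b$.

A matrix from $\cB(b,q,d)$ is generated as follows, with all choices
independent. Draw a signature $\sigma$ and strings $\rho_1,\dots,\rho_d$
uniformly from $\{\pm1\}^{b/3}$. For each column $j$ and each block $\ell$, draw
uniform signs $f_s,f_c,f_m$ and a Bernoulli($q$) variable $\eta$. Set that block
of the column to $\eta w$, where the \emph{word} $w\in\{\pm1\}^b$ has three parts
of equal length:
\[
  w=\Bigl(\,f_s\rho_j,\quad
     f_c\cdot\bigl(1,\ \bin(j),\ f_m\sigma_1,\ f_s\rho_{j,1},\ 1,\dots,1\bigr),
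     \quad f_m\sigma\,\Bigr).
\]
Here $\bin(j)\in\{\pm1\}^{\lceil\log d\rceil}$ encodes $j-1$ in binary. Leftover
rows are zero. Dividing this matrix by $\sqrt{qd}$ gives the distribution
of~\cite[Algorithm~2]{GPW}.

We call $\sigma_1\sigma$ the \emph{tag} of the matrix and $(\sigma_1\sigma,j)$
the \emph{label} of its column $j$. A tag is uniform over $2^{b/3-1}$ values.
Given any $v=(v_s,v_c,v_m)\in\{\pm1\}^b$, parse $v_{c,1}v_c$ as
$(1,\bin(j),g,\dots)$ and define
\[
  \Dec(v)=\bigl((v_{m,1}v_m,\ j),\ \ g\,v_{m,1}\bigr).
\]
(For an arbitrary $v$ the index $j$ may exceed $d$.) Write $\eta_{a,\ell}$ and
$w_{a,\ell}$ for the variables of atom $a$ in block $\ell$, and call $a$
\emph{present} in that block if $\eta_{a,\ell}=1$. We use two properties of the
words.

\medskip\noindent
\textbf{Readability.} For $s=\pm1$, we have
$\Dec(s\,w_{a,\ell})=(\text{label of }a,\ s)$. Indeed, $g=f_m\sigma_1$ and
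$v_m=sf_m\sigma$.

\smallskip\noindent
\textbf{Balance.} Conditioned on all signatures and strings, the
$\eta_{a,\ell}$ and $w_{a,\ell}$ are mutually independent, and each single
coordinate of a word is a uniform sign. Indeed, each part of a word is multiplied
by a sign that is independent of its contents.

\medskip
Theorem~\ref{thm:main}, like the original statement, places no upper bounds on
$b$ and $q$. Taken literally, oversized parameters cannot work: for $b=d$ a
column is zero with probability $1-q$. Our family therefore caps them. Let
\begin{equation}\label{eq:family}
  q'=\min(q,d^{-1/4}),\quad r=(q'\sqrt d)^{1/2},\quad
  b'=3\lfloor\min(b,r)/3\rfloor,\qquad \cD(b,q,d)=\cB(b',q',d).
\end{equation}
If $b'$ is too small for $\cB$ to be defined, we choose $\cD$ arbitrarily. The
hypotheses of Theorem~\ref{thm:main} exclude this case.

\subsection{Normalized Matrices}

The sketches of~\cite{GPW} use the normalized matrices $\cB(b,q,d)/\sqrt{qd}$,
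which satisfy $\E\|Re_1\|_2^2\le1$. The next result shows that these cannot serve
as the family in Theorem~\ref{thm:main}. In particular, the recovery guarantee
claimed for them in~\cite[Appendix~E.2]{GPW} does not hold as stated.

\begin{theorem}\label{thm:barrier}
Consider any distribution with $\E\|Re_1\|_2^2\le1$. Let $0<c\le1$ and
$\eps<c/4$. For every algorithm there is an instance on which Input Recovery with
accuracy $\eps$ has probability at most $5/8$. In this instance
$\|x^{(k)}\|_2\le1$, $z_\infty^{(k)}=0$, and the $z_1^{(k)}$ are independent of
the matrices with $\|z_1^{(k)}\|_1\le c\sqrt d$.
\end{theorem}

The obstacle is that the noise can look like an additional matrix. Define a
\emph{list $\eps$-recovery} in the same way as an $\eps$-recovery, except that
the output may have more than $N$ matrices and $\pi$ is an injection from $[N]$
into their index set. Every true matrix and coefficient must still be recovered
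as before.

\begin{theorem}\label{thm:unit}
Let $0<\gamma\le C$ and $40\,C^3b\sqrt q\le\gamma^3$. Fix $T$ vectors with
$\|x^{(k)}\|_2\le C$ and draw the $R_i$ from $\cB(b,q,d)/\sqrt{qd}$. Suppose that
$\|z_\infty^{(k)}\|_\infty\le\gamma/\sqrt{qd}$, and that the $z_1^{(k)}$ are
independent of the matrices with $\|z_1^{(k)}\|_1\le C\sqrt d$. Then a list
$16\gamma$-recovery can be computed in time $\poly(T,d)$, with failure
probability at most
\[
  (N^2+2NTm)\,2^{-b/3}+(Nd+2T)\,e^{-\mu/60}.
\]
\end{theorem}

The completeness argument of~\cite{GPW} also needs the $\ell_\infty$ noise to be
smaller than the target accuracy by a factor of order $\sqrt{qd}$. Taking $q$
below the range considered there makes this factor logarithmic, so that recursion
is possible at unit scale.

\begin{corollary}\label{cor:unit}
Fix constants $H,C,t\ge1$, a large enough constant $K$, and $0<\eps_H\le1$. Put
$b=3\lceil K\log(2NSd)\rceil$, $q=b^2/d$ and $\eps_h=(16b)^{h-H}\eps_H$, and let
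$d\ge\poly(1/\eps_H,\log N,\log S)$. For $h\in[H-1]$ and $T=SN^{h-1}$, take
$R_i$, $x^{(k)}$ and $z_1^{(k)}$ as in Theorem~\ref{thm:unit}, and let
$\|z_\infty^{(k)}\|_\infty\le\eps_h$. Then a list $\eps_{h+1}$-recovery can be
computed in time $\poly(T,d)$ with probability at least $1-(2NSd)^{-t}$.
\end{corollary}

\section{Conclusion}

Recursable dictionary learning comes down to comparing $q$, the rate at which a
column appears, with $q^2$, the order of the rate at which columns interfere. We
have not revisited the sketch properties in~\cite[Theorems~1--3]{GPW}, which do
not depend on dictionary learning. Nor do we claim the application to network
learning in~\cite[Theorem~5]{GPW}. Its derivation uses normalized matrices, and
so would have to account for the extra outputs in Theorem~\ref{thm:unit}.

\appendix

\section{Proof of Recursable Dictionary Learning}\label{apx:main}

\paragraph{Algorithm.}
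The voting algorithm takes the samples and a threshold $\gamma>0$.
\begin{enumerate}
\item \emph{Vote.} In each sample $y$, consider each block $y[\ell]$ whose
entries all have absolute value at least $7\gamma$. Let $v=\sign(y[\ell])$ and
$(L,s)=\Dec(v)$. Unless the index in $L$ exceeds $d$, the block votes for the
label $L$, with value $s\,|y[\ell]_1|$ and word $sv$.

\item \emph{Estimate coefficients.} A label is \emph{elected} in a sample if it
gets at least $0.5\mu$ votes there. Its coefficient in that sample is estimated
by a median of the values of those votes. All other estimates are zero.

\item \emph{Estimate columns.} For each label that is elected somewhere, choose,
among the samples electing it, one where its estimate is largest in absolute
value. Build a column by placing the word of each of its votes in that sample in
the block that cast the vote, with zeros elsewhere.

\item \emph{Output.} Number the distinct tags of elected labels $1,2,\dots$. If
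tag $\tau$ has number $i$, the label $(\tau,j)$ supplies column $j$ of $\hat R_i$
and the coefficients $\hat x^{(k)}_{i,j}$. Everything else is zero.
\end{enumerate}
There are at most $Tm$ votes, and they can be grouped by sorting, so the running
time is $\poly(T,d)$.

\paragraph{Analysis.}
Theorem~\ref{thm:main} will follow by substituting parameters into the next
statement.

\begin{theorem}[Guarantees of the voting algorithm]\label{thm:vote}
Let $80\,C^4bq\le\gamma^4$. Fix $T$ vectors with $\|x^{(k)}\|_2\le C$ and draw
the $R_i$ from $\cB(b,q,d)$. With probability at least
\[
  1-N^22^{-b/3}-(Nd+T)\,e^{-\mu/60},
\]
the voting algorithm outputs a $16\gamma$-recovery for every choice of noise with
$\|z_\infty^{(k)}\|_\infty\le\gamma$ and $\|z_1^{(k)}\|_1\le0.1\gamma\mu$.
\end{theorem}

Fix a sample and a block $\ell$. Drop the sample index, and write
$w_a=w_{a,\ell}$ and $u_a=\eta_{a,\ell}\,x_a$. Then
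\[
  y[\ell]=\sum_a u_aw_a+z_1[\ell]+z_\infty[\ell].
\]
Let $a^\star$ be the first atom maximizing $|u_a|$. The block is
\emph{dominated} if
\[
  \max_{a\ne a^\star}|u_a|\le\gamma
  \qquad\text{and}\qquad
  \Bigl\|\sum_{a\ne a^\star}u_aw_a\Bigr\|_\infty\le\gamma .
\]
This condition does not involve the noise. The block is \emph{noisy} if
$\|z_1[\ell]\|_\infty>\gamma$, and it is \emph{clean} if it is dominated and not
noisy. We need two lemmas, both in the setting of Theorem~\ref{thm:vote}.

\begin{lemma}\label{lem:dominant}
Conditioned on all signatures and strings, a block fails to be dominated with
probability at most $4bq^2C^4/\gamma^4$.
\end{lemma}

\begin{lemma}\label{lem:clean}
A clean block has the following properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item If it votes, then it votes for the label of an atom $a$ present in it, with
word $w_a$ and with a value within $3\gamma$ of $x_a$.
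\item If an atom $a$ with $|x_a|\ge10\gamma$ is present in it, then it votes for
the label of $a$.
\end{enumerate}
\end{lemma}

\paragraph{Proof Preliminaries.}
Besides Markov's inequality, we use only the Chernoff bound. If $X$ is a sum of
independent $\{0,1\}$-valued variables, $\nu\ge\E X$ and $0\le\delta\le1$, then
\[
  \Pr[X\ge2\nu]\le e^{-\nu/3},
  \qquad
  \Pr[X\le(1-\delta)\E X]\le e^{-\delta^2\E X/2}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:dominant}]
Let $V=\sum_{a\ne a^\star}u_a^2$. Deleting the largest term leaves the smallest
sum, so $V\le\sum_{a'\ne a}u_{a'}^2$ for every $a$. Hence
\[
  V^2\le\sum_a u_a^2\,V\le\sum_a\sum_{a'\ne a}u_a^2u_{a'}^2,
  \qquad\text{and so}\qquad
  \E V^2\le q^2\|x\|_2^4\le q^2C^4 .
\]
Now condition also on the $\eta_{a,\ell}$, which determine $u$ and $a^\star$. By
Balance, each coordinate of $\sum_{a\ne a^\star}u_aw_a$ is a sum of the numbers
$u_a$, $a\ne a^\star$, with independent uniform signs. Its conditional fourth
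moment is therefore $3V^2-2\sum_{a\ne a^\star}u_a^4\le3V^2$. Moreover
$\max_{a\ne a^\star}u_a^4\le V^2$. Markov's inequality for fourth powers, applied
to the $b$ coordinates and to this maximum, bounds the failure probability by
$(3b+1)\,\E V^2/\gamma^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
A clean block satisfies
$\|y[\ell]-u_{a^\star}w_{a^\star}\|_\infty\le3\gamma$. Suppose that all its
entries have absolute value at least $7\gamma$. Then $|u_{a^\star}|\ge4\gamma$.
So $a^\star$ is present, and $\sign(y[\ell])=s\,w_{a^\star}$ with
$s=\sign(x_{a^\star})$. By Readability, the block votes for the label of
$a^\star$ with word $w_{a^\star}$. Its value $s|y[\ell]_1|$ is within $3\gamma$
of $s|x_{a^\star}|=x_{a^\star}$. This proves~(i).

In~(ii), domination forces $a=a^\star$. Every entry then has absolute value at
least $10\gamma-3\gamma=7\gamma$, and the previous paragraph applies.
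\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Consider three events, none of which involves the noise.
\begin{enumerate}[label=(E\arabic*)]
\item \emph{The $N$ tags are distinct.} This fails with probability at most
$\binom N2 2^{1-b/3}\le N^22^{-b/3}$.

\item \emph{Every atom is present in at least $0.7\mu$ blocks.} By the Chernoff
bound, this fails with probability at most $Nd\,e^{-0.045\mu}\le
Nd\,e^{-\mu/60}$.

\item \emph{In every sample, at most $0.1\mu$ blocks are not dominated.} Given
the signatures and strings, the blocks of one sample are dominated independently.
By Lemma~\ref{lem:dominant}, each fails with probability at most $q/20$. By the
Chernoff bound with $\nu=\mu/20$, the event fails with probability at most
$Te^{-\mu/60}$.
\end{enumerate}
Assume that all three hold. By (E1) we may identify atoms with their labels. A
sample has at most $\|z_1\|_1/\gamma\le0.1\mu$ noisy blocks, so by (E3) at most
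$0.2\mu$ of its blocks are not clean.

\emph{Input Recovery.} An elected label has at least $0.5\mu$ votes, so more than
half of them come from clean blocks. By Lemma~\ref{lem:clean}(i), the label
belongs to an atom $a$, and the median is within $3\gamma$ of $x_a$. Conversely,
if $|x_a|\ge10\gamma$, then by (E2) and Lemma~\ref{lem:clean}(ii) the atom $a$
gets at least $0.7\mu-0.2\mu$ votes and is elected. So the estimate zero for an
unelected atom errs by less than $10\gamma$. Every tag in the output belongs to
exactly one $R_i$. Let $\pi(i)$ be its number, and extend $\pi$ to a permutation
by matching the remaining $R_i$ to zero matrices.

\emph{Matrix Recovery.} Suppose that $|x_a|\ge16\gamma$ in some sample. There $a$
is elected, with an estimate of absolute value at least $13\gamma$. Hence
$|x_a|\ge10\gamma$ in the sample chosen in Step~3. By Lemma~\ref{lem:clean}, a
clean block of that sample votes for $a$ exactly when $a$ is present in it, and
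then it supplies the right word. So the estimated column is exact outside at most
$0.2\mu$ blocks, which contain at most $0.2\mu b\le0.2\,qd$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the family~\eqref{eq:family}. The hypotheses give $P\le r\le d^{1/8}$ and
$P-3\le b'\le r$. In particular, $\cB(b',q',d)$ is defined when $K$ is large.
Furthermore,
\[
  b'q'\le d^{-1/8}\le\frac1P,
  \qquad
  \mu=q'\Bigl\lfloor\frac d{b'}\Bigr\rfloor\ge\frac{q'd}{2r}
     =\frac{r\sqrt d}{2}\ge\frac{P\sqrt d}{2}.
\]
Apply Theorem~\ref{thm:vote} to $\cB(b',q',d)$ with $\gamma=\eps_h$, so that
$16\gamma=\eps_{h+1}$. Since $\gamma\ge16^{-H}\eps_H$, a large $K$ ensures that
$P\ge80C^4/\gamma^4$ and $P\ge20C/\gamma$. These give the required inequalities
$80\,C^4b'q'\le\gamma^4$ and $C\sqrt d\le0.1\gamma\mu$. The failure probability
is at most $N^22^{1-P/3}+(Nd+SN^{H})e^{-P/120}$. Since $P\ge K\log(2NSd)$, this
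is at most $(2NSd)^{-t}$ for large $K$.
\end{proof}

\section{Proofs for Normalized Matrices}\label{apx:unit}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $p$ be an independent copy of the column $R_1e_1$. By the Cauchy--Schwarz and
Markov inequalities,
$\Pr[\|p\|_1>2\sqrt d]\le\Pr[\|p\|_2^2>4]\le1/4$. Consider two instances.
\begin{itemize}[nosep]
\item There is no noise, and every $x^{(k)}$ has the single nonzero entry
$x^{(k)}_{1,1}=c/2$.
\item Every $x^{(k)}$ is zero. Every $z_1^{(k)}$ equals $(c/2)p$ if
$\|p\|_1\le2\sqrt d$, and is zero otherwise.
\end{itemize}
The two joint distributions of the samples are within total variation distance
$1/4$. Let $A$ be the event that some output coefficient exceeds $c/4$ in
absolute value. Success requires $A$ on the first instance and its complement on
the second. So the two success probabilities sum to at most $5/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
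Multiply the samples by $\sqrt{qd}$, run the voting algorithm, and divide the
output matrices by $\sqrt{qd}$. After the multiplication, the matrices come from
$\cB(b,q,d)$, and in each sample $\|z_\infty\|_\infty\le\gamma$ and
$\|z_1\|_1\le Cd\sqrt q$. Condition on the vectors $z_1^{(k)}$. We have
$80\,C^4bq/\gamma^4\le80\,(C^3b\sqrt q/\gamma^3)^2\le1$, so (E1)--(E3) hold with
the same probability bounds as before. We add two events.
\begin{enumerate}[label=(E\arabic*),start=4]
\item \emph{In every sample, at most $0.1\mu$ noisy blocks have a present atom
with $|x_a|>\gamma$.} A sample has at most $2Cbm\sqrt q/\gamma$ noisy blocks and
at most $C^2/\gamma^2$ such atoms. The expected count is thus at most
$2C^3b\sqrt q\,\mu/\gamma^3\le\mu/20$. By the Chernoff bound, the event fails
with probability at most $Te^{-\mu/60}$.

\item \emph{No pattern $\sign(z_1^{(k)}[\ell])$ decodes to the tag of any $R_i$},
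where $\sign(0)=1$. There are at most $Tm$ such patterns, and they are fixed. So
the event fails with probability at most $NTm\,2^{1-b/3}$.
\end{enumerate}
Assume (E1)--(E5). Call a block \emph{idle} if it is dominated and
$|u_{a^\star}|\le\gamma$. By (E3) and (E4), all but $0.2\mu$ blocks of each
sample are clean or idle.

An idle block satisfies $\|y[\ell]-z_1[\ell]\|_\infty\le3\gamma$. If it votes,
then $\sign(y[\ell])=\sign(z_1[\ell])$, so by (E5) its vote does not carry the
tag of any $R_i$. It also has no present atom with $|x_a|\ge10\gamma$.

For the analysis, discard all votes whose tag belongs to no $R_i$. This does not
change the estimates for any atom. Both conclusions of Lemma~\ref{lem:clean} now
hold for idle blocks, vacuously, as well as for clean blocks. The last two
paragraphs of the proof of Theorem~\ref{thm:vote} therefore apply with ``clean or
idle'' in place of ``clean''. The discarded votes can only add further matrices,
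with their own coefficients, to the output.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
Here $\sqrt{qd}=b$, $\mu\ge b/2$ and $b\sqrt q=b^2/\sqrt d$. Apply
Theorem~\ref{thm:unit} with $\gamma=\eps_{h+1}/16=b\,\eps_h$. Its hypotheses hold
once $\sqrt d\ge40\,C^3b^2/\eps_1^3$. Since $H$ is constant and
$b=O(\log(2NSd))$, this is true for $d\ge\poly(1/\eps_H,\log N,\log S)$. The
failure probability is at most $(2NSd)^{-t}$ for large $K$.
\end{proof}

\end{document}
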